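\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Smoothed two-sided median tests valid for all distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a smoothed, slightly randomized median test for two-sided linear hypotheses on the medians of a fixed number of independent samples of comparable sizes. Once the total sample size $N$ exceeds a bound that does not depend on the populations, the test has level $\alpha$ for all distributions satisfying the hypothesis. No common shape, density or continuity is assumed. If the densities are positive and Lipschitz at the medians, the test has the local power of the Wald test with known densities, and it is conservative only by $O(N^{-1})$ times a power of $\log N$. For two double exponential samples and a prescribed local shift, a suitable kernel attains, within the same error, the maximin power among all valid tests of equal medians. For equal sample sizes this holds even among tests that are valid only for identical populations, whereas the ordinary median test falls short by an explicit multiple of $N^{-1/2}$.
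\end{abstract}

Let $X_{j1},\dots,X_{jn_j}$ $(j=1,\dots,k)$ be independent random samples from arbitrary distribution functions $F_1,\dots,F_k$. Throughout, $k$ is fixed, $N=\sum n_j$, and $n_j\ge\lambda N$ for a fixed $\lambda>0$. A median of $F_j$ is any $\xi_j$ with $F_j(\xi_j-)\le 1/2\le F_j(\xi_j)$. Given an $r\times k$ matrix $C$ of rank $r$ and a vector $\xi^0$, we test
$$H_0:\ C\xi=\xi^0\ \text{ for some vector }\xi\text{ of medians}$$
against departures in all directions. This covers the two-sample and $k$-sample median problems, as well as main effects and interactions in factorial designs. We put $L=\log N$, and $\Ot(x)$ stands for $O(xL^D)$ with some constant $D$.

Moriyama \& Maesono \cite{MM} smoothed the two-sample median test to remove the discreteness of its significance probability and to raise its local power. Their test is only asymptotically distribution-free. The discrete test is itself distribution-free only when the populations are identical, so neither test is valid under $H_0$. This paper asks how much a smoothed median test must give up to be valid under the whole of $H_0$. For two-sided tests the cost is $\Ot(N^{-1})$, which is the worth of a polylogarithmic number of observations. It is of smaller order than the error $N^{-1/2}$ caused by discreteness. In the double exponential case it is also of smaller order than the gain from smoothing.

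\section{The median test}

\subsection{The median test and unequal shapes}

Take $k=2$, $n_1=m$ and $n_2=n$. The median test is based on the number $M$ of observations of the first sample below the pooled median (Mood \cite{Mood}). If $F_1=F_2$ is continuous, $M$ is hypergeometric. If only the medians agree, the densities there are $f_1$ and $f_2$, and $m/N\to\lambda_1$, then the standardized statistic has limiting variance
$$\frac{\lambda_1f_1^2+(1-\lambda_1)f_2^2}{\{\lambda_1f_1+(1-\lambda_1)f_2\}^2}.$$
This exceeds $1$ unless $f_1=f_2$, so the test fails to keep its level even in the limit (Pratt \cite{Pratt}, Fligner \& Rust \cite{FR}).

\subsection{Significance probability}

Asymptotically valid comparisons of medians were given by Fligner \& Rust \cite{FR} and Price \& Bonett \cite{PB}, among others. The studentized permutation tests of Chung \& Romano \cite{CR} and Ditzhaus et al.\ \cite{DFP} are exact for identical populations and asymptotically valid for smooth ones. Goldman \& Kaplan \cite{GK} obtain a two-sided coverage error $O(N^{-2/3}\log N)$ for differences of quantiles. For a single quantile, smoothed empirical likelihood reaches $O(N^{-1})$, and less after a Bartlett correction, under higher-order smoothness (Chen \& Hall \cite{CH}); Zhou \& Jing \cite{ZJ} treat differences. These results do not bound the level over all of $H_0$.

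Such a bound can be had by projecting a joint confidence region based on sign statistics. With a spherical region, this replaces the $\chi^2_r$ quantile by the $\chi^2_k$ quantile. For two samples at the 5\% level, the price is 56\% more observations. Romano \& Wolf \cite{RW} showed that, for a bounded mean, finite-sample validity is compatible with first-order efficiency. Our concern is the corresponding question for medians, down to the order $N^{-1}$.

\subsection{Local power}

The median test is first-order optimal for double exponential shifts, yet Freidlin \& Gastwirth \cite{FG} found it weak even there. Differences among first-order optimal tests are measured by the deficiency of Hodges \& Lehmann \cite{HL}, on whose scale one observation is worth a power of order $N^{-1}$. Bickel \& van Zwet \cite{BZ} developed the two-sample theory for smooth densities. For the double exponential, it has been known since Fisher \cite{Fisher} that the sample median loses information of order $\sqrt N$. Section 3 determines the corresponding loss of the two-sided median test for equal sample sizes, and recovers it with a test that is valid under all of $H_0$.

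\section{Smoothed median test}

\subsection{Test statistic}

Put $\Delta_j=2/\sqrt{n_j}$. Let $\tau_1,\dots,\tau_k$ be independent of each other and of the data, with density $(1-|t|)_+$. Attach to the $i$th order statistic of sample $j$ the knot
$$u_{ji}=\Bigl(i-\frac{n_j+1}2+\tau_j\Bigr)\Delta_j .$$
Thus the randomization moves the knots by at most one rank. Let $X_j(u)$ interpolate the order statistics linearly between the knots and be constant beyond the extreme ones.

Let $\kappa_j$ be a symmetric $C^\infty$ probability density supported in $[-L,L]$. It may depend on the sample sizes, provided each derivative is bounded uniformly in them. Define
\begin{equation}\label{stat}
Q_j=\kappa_j*X_j,\qquad \Mt=\inf\{|u|^2:\ CQ(u)=\xi^0\},
\end{equation}
where $Q(u)=(Q_1(u_1),\dots,Q_k(u_k))^T$ and $\inf\emptyset=\infty$. Here $Q_j$ is a kernel quantile estimator (Sheather \& Marron \cite{SM}) with bandwidth of order $N^{-1/2}$. Without smoothing, $\Mt$ is the chi-square form of the likelihood ratio statistic of Miller \cite{Miller}.

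\subsection{Critical value}

The critical value depends on the roughness of each sample near its median. Consider one sample and drop the index $j$. Put $w(u)=\cosh^{-2}(u/L)$. For sequences $a=(a_i)$ and $b=(b_i)$ define
\begin{equation}\label{norm}
\begin{split}
\langle a,b\rangle&=\sum_d\frac1d\sum_i w\Bigl(u_i+\frac{d\Delta}2\Bigr)(a_{i+d}-a_i)(b_{i+d}-b_i),\qquad \|a\|^2=\langle a,a\rangle,\\
\ell(a)&=\frac{\sum_i w(u_i+\Delta/2)(a_{i+1}-a_i)}{\Delta\sum_i w(u_i+\Delta/2)},\qquad (\Pi a)_i=a_i-\ell(a)u_i .
\end{split}
\end{equation}
Here $d$ runs over $1,2,4,\dots$ with $d\le1/\Delta$, and the sums include only those $i$ for which the argument of $w$ lies in $[-L^3,L^3]$. With $X$ the sequence of order statistics, put
$$\widehat s=\ell(X),\qquad G=\|\Pi X\|^2/\widehat s^{\,2}.$$
So $\widehat s$ estimates the standard error of the sample median, and $G$ is a local multiscale version of the spacings statistic of Greenwood \cite{Greenwood}. Let $G^0=E\|\Pi S\|^2$, computed for $\tau=0$, where $S$ is a random walk with centered steps of variance $\Delta^2$. This is a known constant of order $\Ot(\Delta)$. Call the sample \emph{regular} if
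$$\widehat s>0,\qquad G\le e^{-\sqrt L},\qquad X(3L^3)-X(-3L^3)\le N\widehat s .$$

Fix $0<\alpha<1$, and let $c$ be the $(1-\alpha)$th quantile of $\chi^2_r$. Let $\widehat P$ be the orthogonal projection onto the row space of $C\diag(\widehat s_j)$. For a projection $P$ put
$$\beta(P)=\frac1r\sum_{j=1}^k\Delta_jP_{jj}\{I_j+(1-P_{jj})J_j\},$$
where $I_j=\frac12\iint|u-v|\kappa_j(u)\kappa_j(v)\,du\,dv$ and $J_j=\int\kappa_j^2$. If all samples are regular, set
\begin{equation}\label{crit}
\widehat c=c\{1-\beta(\widehat P)\}+L^{10}\sum_{j=1}^k(G_j-G_j^0)+\frac{L^A}N ,
\end{equation}
where $A$ is a constant. Otherwise set $\widehat c=4kL^2$. The smoothed median test $\widetilde\psi$ rejects $H_0$ when $\Mt>\widehat c$.

\subsection{Level and asymptotic properties}

\begin{theorem}
There are constants $A$ and $N_0$, depending only on $k$, $\lambda$, $\alpha$ and the bounds on the kernels, with the following property. For $N\ge N_0$, for every $C$ and $\xi^0$, and for all distributions $F_1,\dots,F_k$ satisfying $H_0$,
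$$\Pr(\Mt>\widehat c)\le\alpha .$$
\end{theorem}
\noindent{\it Proof.} The proof is given in the Appendices.

\medskip
We fix this $A$ from now on. Since $\widehat c$ does not involve $\xi^0$, the set $\{CQ(u):|u|^2\le\widehat c\}$ is, for $N\ge N_0$, a confidence region for $C\xi$ with coverage at least $1-\alpha$ for all populations. For a difference of two medians it is an interval. The next theorem bounds its excess coverage.

\begin{theorem}
Fix $0<\sigma\le1$ and $D_0>1$. Suppose that each $F_j$ has a density $f_j$ on $|x-\xi_j|\le1/D_0$, where
$$1/D_0\le f_j(\xi_j)\le D_0,\qquad |f_j(x)-f_j(\xi_j)|\le D_0|x-\xi_j|^\sigma .$$
\begin{enumerate}
\item[(i)] Under $H_0$, uniformly over such populations,
$$\Pr(\Mt>\widehat c)\ge\alpha-\Ot(N^{-\sigma}).$$
\item[(ii)] If $C$ is fixed and $C\xi-\xi^0=O(N^{-1/2})$, then $\widehat c=c+o_P(1)$ and
$$\Mt=(C\widehat\xi-\xi^0)^T(C\Sigma C^T)^{-1}(C\widehat\xi-\xi^0)+o_P(1),$$
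where $\widehat\xi$ is the vector of sample medians and $\Sigma=\diag\bigl(1/\{4n_jf_j^2(\xi_j)\}\bigr)$.
\end{enumerate}
\end{theorem}
\noindent{\it Proof.} Both parts come from the expansions used for Theorem 1; the details are in the Appendices.

\medskip
By (ii), the test has the Pitman efficiency of the median test in the two-sample shift model with such a density.

\begin{remark}
The proof views $\Mt$ as the squared distance from a normal vector to a random surface, as in the problem of regions of Efron \& Tibshirani \cite{ET}. Irregular populations deform the surface. Because the test is two-sided, the deformation changes the level only through a quadratic term. The statistic $G-G^0$ supplies an upper estimate of that term. For Lipschitz densities it has mean $\Ot(N^{-1})$ and variance $\Ot(N^{-1})$, so the protection is almost free. Estimates of a squared bias have long been used for honest confidence sets in regression (Li \cite{Li}). The factor $1-\beta(\widehat P)$ is a Bartlett correction, as in \cite{CH}.
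\end{remark}

\begin{remark}
The decision uses only the order statistics within $\Ot(\sqrt N)$ ranks of each sample median. In a life test, each group can therefore be stopped soon after half of its units have failed. This is close to the economy of the median test stressed in \cite{MM}.
\end{remark}

\begin{remark}
The powers of $L$ are not optimized, and the $N_0$ given by the proof is far too large for \eqref{crit} to serve as a practical recipe. Below $N_0$ one must use another valid test, such as the projection test of Section 1.2. We claim nothing for one-sided tests or for the separate tails of the interval.
\end{remark}

\section{Local power in the double exponential case}

Let $k=2$, $n_1=m$, $n_2=n$ and $H_0:\xi_1=\xi_2$. Fix $\delta>0$, and consider the alternatives
$$f_j(x)=\tfrac12e^{-|x-\xi_j|},\qquad |\xi_2-\xi_1|=\theta:=\delta\sqrt{1/m+1/n}.$$
For a test $\psi$, let $LP_\delta[\psi]$ be the infimum of its power over these alternatives, that is, over the common location and the sign of the shift.

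Put $e_1=\sqrt{m/N}$ and $e_2=\sqrt{n/N}$. Let $Y$ be standard normal and $U$ be uniform on $[-1,1]$, independently. Take for $\kappa_1$ and $\kappa_2$ the densities of
$$e_1Y+\delta e_2U\qquad\text{and}\qquad e_2Y+\delta e_1U,$$
multiplied by $\chi(u/L)$ and renormalized. Here $\chi$ is a fixed smooth even cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Note that these kernels depend on $\delta$.

\begin{theorem}
With these kernels, uniformly over all tests $\psi$ of level $\alpha$ under $H_0$,
$$LP_\delta[\psi]\le LP_\delta[\widetilde\psi]+\Ot(N^{-1}).$$
If $m=n$, the same holds uniformly over all tests that have level $\alpha$ whenever $F_1=F_2$ is continuous.
\end{theorem}
\noindent{\it Proof.} We exhibit a nearly least favorable null family in the Appendices.

\medskip
The second class contains every rank test and every permutation test of level $\alpha$. In the balanced case, therefore, enlarging the hypothesis from identical populations to equal medians lowers the maximin power by only $\Ot(N^{-1})$. The discrete test loses much more.

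\begin{theorem}
Let $m=n$, and let $\psi_M$ reject for large $|M-n/2|$, randomized to have size $\alpha$ for identical continuous populations. Then
$$LP_\delta[\widetilde\psi]-LP_\delta[\psi_M]=\frac\delta2\{\phi(\sqrt c-\delta)-\phi(\sqrt c+\delta)\}\frac{d_\delta}{\sqrt N}+o(N^{-1/2}).$$
Here $\phi$ is the standard normal density, and
$$d_\delta=2E|T|-E|T-T'|>0,$$
where $T$ and $T'$ are independent copies of $Y+\delta U$.
\end{theorem}
\noindent{\it Proof.} The calculation is in the Appendices.

\medskip
The expression in braces is the derivative in $\delta$ of the limiting power. On the scale of \cite{HL}, the loss of the median test thus corresponds to $d_\delta\sqrt N$ observations.

\begin{thebibliography}{99}
\bibitem{BZ} Bickel, P.J. \& van Zwet, W.R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. {\it Ann. Statist.} 6, 937--1004.
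\bibitem{CH} Chen, S.X. \& Hall, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. {\it Ann. Statist.} 21, 1166--1181.
\bibitem{CR} Chung, E. \& Romano, J.P. (2013). Exact and asymptotically robust permutation tests. {\it Ann. Statist.} 41, 484--507.
\bibitem{DFP} Ditzhaus, M., Fried, R. \& Pauly, M. (2019). QANOVA: quantile-based permutation methods for general factorial designs. arXiv:1912.09146.
\bibitem{ET} Efron, B. \& Tibshirani, R. (1998). The problem of regions. {\it Ann. Statist.} 26, 1687--1718.
\bibitem{Fisher} Fisher, R.A. (1925). Theory of statistical estimation. {\it Proc. Cambridge Philos. Soc.} 22, 700--725.
\bibitem{FR} Fligner, M.A. \& Rust, S.W. (1982). A modification of Mood's median test for the generalized Behrens--Fisher problem. {\it Biometrika} 69, 221--226.
\bibitem{FG} Freidlin, B. \& Gastwirth, J.L. (2000). Should the median test be retired from general use? {\it Amer. Statist.} 54, 161--164.
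\bibitem{GK} Goldman, M. \& Kaplan, D.M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. {\it Econom. J.} 21, 136--169.
\bibitem{Greenwood} Greenwood, M. (1946). The statistical study of infectious diseases. {\it J. Roy. Statist. Soc.} 109, 85--110.
\bibitem{HL} Hodges, J.L. \& Lehmann, E.L. (1970). Deficiency. {\it Ann. Math. Statist.} 41, 783--801.
\bibitem{LC} Lahiri, S.N. \& Chatterjee, A. (2007). A Berry--Esseen theorem for hypergeometric probabilities under minimal conditions. {\it Proc. Amer. Math. Soc.} 135, 1535--1545.
\bibitem{LR} Lehmann, E.L. \& Romano, J.P. (2005). {\it Testing Statistical Hypotheses}, 3rd ed. Springer.
\bibitem{Li} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.} 17, 1001--1008.
\bibitem{Miller} Miller, E. (2024). Likelihood-ratio inference on differences in quantiles. arXiv:2401.10233.
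\bibitem{Mood} Mood, A.M. (1954). On the asymptotic efficiency of certain nonparametric two-sample tests. {\it Ann. Math. Statist.} 25, 514--522.
\bibitem{MM} Moriyama, T. \& Maesono, Y. (2017). Smoothed nonparametric two-sample tests. arXiv:1704.07977.
\bibitem{Pratt} Pratt, J.W. (1964). Robustness of some procedures for the two-sample location problem. {\it J. Amer. Statist. Assoc.} 59, 665--680.
\bibitem{PB} Price, R.M. \& Bonett, D.G. (2002). Distribution-free confidence intervals for difference and ratio of medians. {\it J. Stat. Comput. Simul.} 72, 119--124.
\bibitem{RW} Romano, J.P. \& Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. {\it Ann. Statist.} 28, 756--778.
\bibitem{SM} Sheather, S.J. \& Marron, J.S. (1990). Kernel quantile estimators. {\it J. Amer. Statist. Assoc.} 85, 410--416.
\bibitem{ZJ} Zhou, W. \& Jing, B.-Y. (2003). Smoothed empirical likelihood confidence intervals for the difference of quantiles. {\it Statist. Sinica} 13, 83--95.
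\end{thebibliography}

\section{Appendices}

{\bf Notation and the central observations}

Put $\ep=N^{-1/4}$, so that $\Delta_j$ is of order $\ep^2$. A quantity is \emph{negligible} if it is $O(N^{-D})$ for every $D$, and \emph{small} if it is $O(L^{-D})$ for every $D$. Up to the end of the proof of Theorem 1, all bounds are uniform in the populations and the hypothesis, and the exponents hidden in $\Ot$ do not depend on $A$.

Fix a vector $\xi$ of medians and consider one sample. Write its observations as $F^{-1}(U_i)$ with $U_i$ uniform, and call an observation central if $|U_i-1/2|\le L^3\Delta/2$. Let $\nu$ be the number of central observations and $K$ the number of $U_i$ below the central interval. Put $W=(\nu+1)\Delta/2$. Outside an event of negligible probability, $W=2L^3+\Ot(\ep)$. \emph{We condition on values of $\nu_1,\dots,\nu_k$ with this property.}

Map the central interval affinely onto $[-W,W]$. The central $U_i$ become uniform order statistics $V_1<\dots<V_\nu$. The corresponding observations are $\xi+q(V_i)$ for a nonrandom nondecreasing function $q$. Since $\xi$ is a median, we may set $q(0)=0$ without losing monotonicity. Put $V_0=-W$, $V_{\nu+1}=W$ and
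$$t_i=-W+i\Delta,\qquad B_i=V_i-t_i,\qquad Z=\Bigl(\frac{n-\nu}2-K-\tau\Bigr)\Delta .$$
The knot of the $i$th central observation is $t_i-Z$. We extend sequences such as $B$ to functions by linear interpolation between the $t_i$.

The count $K$ is binomial $(n-\nu,1/2)$ and independent of $V$. The density of $K+\tau$ is the linear interpolant of the binomial probabilities. By Stirling's formula, within $3L$ standard deviations of the mean these probabilities equal the normal density times $1+\Ot(N^{-1})$. Interpolation adds a relative error $\Ot(N^{-1})$. Hence, at a cost $\Ot(\ep^4)$ in total variation, we may take $Z=(Z_1,\dots,Z_k)$ independent of all the $V$'s, with
\begin{equation}\label{Z}
Z\sim N(0,\diag(1-v_j)),\qquad v_j=\nu_j/n_j=W_j\Delta_j/2+O(\ep^4).
\end{equation}

Let $\mathcal E$ be the event that $|B_{i+d}-B_i|\le L^3\Delta\sqrt d$ for all $0\le i<i+d\le\nu+1$ in every sample. By Bernstein's inequality for binomial counts, its complement has negligible probability.

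For $|z|\le2L$, define $\langle\cdot,\cdot\rangle_z$, $\ell_z$ and $\Pi_z$ by \eqref{norm} with knots $t_i-z$, extending the sums to all central indices. The added terms have weights $O(e^{-2L^2})$, so they are negligible for sequences bounded by a power of $N$. The weights for different $z$ are comparable, and each derivative of $w$ is $O(w)$. Also $\|t\|_z^2=O(L)$. On $\mathcal E$, the quantities $\max|B_i|$, $\|B\|_z$ and $\ell_z(B)$ are $\Ot(\ep)$, and all spacings of $V$ are $\Ot(\ep^2)$.

\begin{lemma}
For any sequence $a$, if $|z|\le2L$, $|t_i|\le L^3/2$ and $|t_m|\le3$, then
$$\sqrt{w(t_i)}\,|a_i-a_m|=O(L^3\|a\|_z).$$
This also holds with the truncated sums of \eqref{norm}.
\end{lemma}
\noindent{\it Proof.} Let $\bar a_d(i)$ be the mean of $a_i,\dots,a_{i+d-1}$. For dyadic $d'\le d\le1/\Delta$, the Cauchy--Schwarz inequality gives
$$|\bar a_d(i+d')-\bar a_d(i)|^2\le\frac1{d'}\sum_{l=i}^{i+d-1}(a_{l+d'}-a_l)^2=O\bigl(\|a\|_z^2/w(t_i)\bigr).$$
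Moreover $\bar a_{2d}(i)-\bar a_d(i)=\frac12\{\bar a_d(i+d)-\bar a_d(i)\}$. Let $d_*$ be the largest scale. Pass from $a_i$ to $\bar a_{d_*}(i)$ by doubling, then to $\bar a_{d_*}(m)$ by dyadic shifts, and then down to $a_m$. This takes $O(L+|t_i|)$ steps, and all weights on the way are at least a constant times $w(t_i)$. \hfill$\square$

\begin{lemma}
Let $|z|\le2L$ and $|x|\le L$.
\begin{enumerate}
\item[(a)] We have $EB(t)=0$ and
$$EB(t)B(t')=\frac\Delta2\Bigl(W-|t-t'|-\frac{tt'}W\Bigr)+\Ot(\ep^4),\qquad E\|\Pi_zB\|_z^2=G^0+\Ot(\ep^4).$$
\item[(b)] Let $Y_1,Y_2,Y_3$ be linear forms in the increments $B_{i+1}-B_i$, with coefficients $\Ot(1)$. Then $Y_1Y_2Y_3$, $Y_1\|\Pi_zB\|_z^2$ and $Y_1\partial_z\|\Pi_zB\|_z^2$ have expectations $\Ot(\ep^4)$.
\item[(c)] Let $\gamma$ be a measurable function on $[-W,W]$ with $|\gamma|\le3N$ and $\sqrt w\,|\gamma|\le g$, and put $\Gamma_i=\gamma(V_i)$. Then
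$$B(t)(\kappa*\Gamma)(x),\qquad B(t)(\kappa'*\Gamma)(x),\qquad\langle\Pi_zB,\Pi_z\Gamma\rangle_z$$
have expectations $\Ot(\ep^2g)$, up to negligible terms.
\end{enumerate}
\end{lemma}
\noindent{\it Proof.} (a) For $i\le m$ we have $EB_iB_m=(W+t_i)(W-t_m)/(\nu+2)$, which gives the first formula. The spacings $D_i=V_{i+1}-V_i$ have mean $\Delta$ and covariance matrix
$$\Delta^2\,\frac{\nu+1}{\nu+2}\Bigl(I-\frac{\mathbf 1\mathbf 1^T}{\nu+1}\Bigr).$$
The map $\Pi_z$ annihilates constant increments, and changing the offset of the knots changes each weight by a factor $1+O(\Delta)$. This gives the second formula.

(b) Put $b_i=D_i-\Delta$. Then $Eb_0^3=O(\Delta^3)$. Exchangeability and $\sum b_i=0$ give $Eb_0^2b_1=O(\Delta^3/\nu)$ and $Eb_0b_1b_2=O(\Delta^3/\nu^2)$. Hence a product of three forms with bounded coefficients has mean $O(\Delta^3\varsigma)$, where $\varsigma$ is the sum of the absolute coefficients of any one of them. For $Y_1Y_2Y_3$, use $\varsigma=\Ot(1/\Delta)$. An increment of $\Pi_zB$ at lag $d$ has bounded coefficients with $\varsigma=O(d)$, and so has its $z$-derivative. Summing with the weights $w/d$ gives $\Ot(\Delta^2)$.

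(c) Let $\bar\gamma_i$ be the mean of $\gamma$ at the $i$th of $\nu+1$ uniform order statistics on $[-W,W]$. That order statistic lies within distance $1$ of $t_i$, except with negligible probability. So $w(t_i)\bar\gamma_i=O(g)$ up to a negligible term.

Weighting the Dirichlet law of the spacings by $D_l/\Delta$ raises its $l$th parameter from $1$ to $2$. Therefore $ED_l\Gamma_i$ equals $\Delta\bar\gamma_{i+1}$ for $l<i$, and $\Delta\bar\gamma_i$ for $l\ge i$. Since $B_m=\sum_l\{1(l<m)-m/(\nu+1)\}D_l$, we get
\begin{equation}\label{cross}
EB_m\Gamma_i=\Delta(\bar\gamma_{i+1}-\bar\gamma_i)\Bigl\{\min(m,i)-\frac{mi}{\nu+1}\Bigr\}.
\end{equation}
The expression in braces is $\Ot(1/\Delta)$, and its increments in $i$ are $O(1)$. Summation by parts now shows that $E[B_m\sum a_i\Gamma_i]=\Ot(\Delta g)$ whenever
$$a_i=\Ot(\Delta)w(t_i),\qquad a_{i+1}-a_i=\Ot(\Delta^2)w(t_i).$$
Up to negligible boundary terms, this covers $(\kappa*\Gamma)(x)$, $(\kappa'*\Gamma)(x)$, $\ell_z(\Gamma)$ and $\langle t,\Gamma\rangle_z$. Also $\ell_z(B)$ and $\langle t,B\rangle_z$ are combinations of the $B_m$ with total absolute coefficient $\Ot(1)$. So only $\langle B,\Gamma\rangle_z$ remains. By \eqref{cross},
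\begin{multline*}
\frac1dE(B_{i+d}-B_i)(\Gamma_{i+d}-\Gamma_i)\\
=\Delta\Bigl(1-\frac{i+d}{\nu+1}\Bigr)(\bar\gamma_{i+d+1}-\bar\gamma_{i+d})+\Delta\frac i{\nu+1}(\bar\gamma_{i+1}-\bar\gamma_i).
\end{multline*}
Multiply by the weights and sum by parts in $i$. Each of the $O(L)$ scales contributes $\Ot(\Delta g)$. \hfill$\square$

\medskip
For the next lemma, let $\mathcal S\subset\mathbb R^k$ be a subspace of codimension $r$, and let $P$ be the projection onto $\mathcal S^\perp$. Let $p$ be the $\chi^2_r$ density at $c$. The symbol $\Av$ denotes integration with respect to a standard normal $x\in\mathcal S$, restricted to $|x|\le L$, and an independent $y$ uniform on the sphere $|y|^2=c$ in $\mathcal S^\perp$.

\begin{lemma}
Let $\eta$ and $\eta'$ be small. On $|t|\le5L$, suppose that $\rho(t)=(\rho_j(t_j))_j$ and its first eight derivatives are bounded by $\eta$. On $|z|\le2L$, suppose that a real function $h(z)$ and its first eight derivatives are bounded by $\eta'$. Let $Z\sim N(0,\diag(1-v_j))$ with $|v_j|\le\eta'$, and put
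$$M_\rho(Z)=\min\{|t-Z|^2:\ t+\rho(t)\in\mathcal S,\ |t|\le5L\}.$$
Then, uniformly in $\mathcal S$ and up to a negligible term,
\begin{equation}\label{tube}
\begin{split}
\Pr\{M_\rho(Z)>c+h(Z),\ |Z|\le2L\}
=\alpha&+\frac{cp}r\Bigl\{\mathcal Q(\rho)-\sum_jP_{jj}v_j\Bigr\}\\
&-p\Av h(x+y)+\mathcal T+\Ot(\eta^4+\eta'^2).
\end{split}
\end{equation}
Here, with $\rho'$ the diagonal matrix of derivatives,
$$\mathcal Q(\rho)=\Av\bigl[|P\rho(x)|^2-\tr\{P\rho'(x)(I-P)\rho'(x)\}\bigr].$$
The term $\mathcal T$ is the $\Av$ of a linear combination of products of two kinds: three values or derivatives of the $\rho_j$ at $x$; or one value $\rho_j(x_j)$ times one of $v_l$, $h(x+y)$, $\partial_lh(x+y)$. The coefficients are $\Ot(1)$ and do not depend on $\rho$, $h$ or $v$.
\end{lemma}
\noindent{\it Proof.} Write $Z=x+R\omega$ with $x\in\mathcal S$ and $\omega$ a unit vector of $\mathcal S^\perp$. We may restrict to $|x|\le L$ and $R\le L$. Replace $(\rho,h,v)$ by $(\lambda_1\rho,\lambda_2h,\lambda_3v)$ with $0\le\lambda_i\le1$.

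The surface $P\{t+\lambda_1\rho(t)\}=0$ is a graph over $\mathcal S$ with small derivatives. Its nearest point to $Z$ is therefore unique and smooth in $(Z,\lambda_1)$, and the distance is $R+O(\eta)$. Near $R=\sqrt c$, the $R$-derivative of $M_{\lambda_1\rho}-\lambda_2h$ is $2R+o(1)$. So the event is $\{R>R_*(x,\omega;\lambda_1,\lambda_2)\}$, where $R_*$ is smooth by the implicit function theorem.

In the resulting normal integral, each differentiation in $\lambda_1$ contributes a factor $\Ot(\eta)$, and each one in $\lambda_2$ or $\lambda_3$ a factor $\Ot(\eta')$. Expand at the origin, keeping the monomials $\lambda_1,\lambda_1^2,\lambda_1^3,\lambda_2,\lambda_3,\lambda_1\lambda_2$ and $\lambda_1\lambda_3$. The remainder is $\Ot(\eta^4+\eta^2\eta'+\eta'^2)$. By implicit differentiation, the coefficients of $\lambda_1^3$, $\lambda_1\lambda_2$ and $\lambda_1\lambda_3$ have the form stated for $\mathcal T$.

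To find the other coefficients, put $y=R\omega$ and $t=x+a+b$ with $a\in\mathcal S$ and $b\in\mathcal S^\perp$. Evaluate $\rho$ and $\rho'$ at $x$. At the minimum $a=\Ot(\eta)$, and the constraint gives $b=-P\rho-P\rho'a+P\rho'P\rho+\Ot(\eta^3)$. Minimizing $|a|^2+|y-b|^2$ over $a$ yields
\begin{equation}\label{dist}
M_\rho(Z)=|y+P\rho|^2-2y^T\rho'P\rho-|(I-P)\rho'y|^2+\Ot(\eta^3).
\end{equation}
For $v=0$ and given $x$, the first term is a noncentral chi-square variable. It exceeds $c$ with probability $\alpha+(cp/r)|P\rho|^2+O(\eta^4)$. In particular, there is no term linear in $\rho$. The next two terms of \eqref{dist} contribute $p$ times their means over $|y|^2=c$, which are $0$ and $-(c/r)\tr\{P\rho'(I-P)\rho'\}$. Finally, the coefficient of $\lambda_2$ is $-p\Av h(x+y)$. Since $PZ$ has covariance $P-\lambda_3P\diag(v_j)P$, the coefficient of $\lambda_3$ is $-(cp/r)\sum P_{jj}v_j$. \hfill$\square$

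\bigskip
\noindent{\bf Proof of Theorem 1}

Take $\xi$ with $C\xi=\xi^0$.

\medskip
\noindent{\it Step 1. Reduction to nearly linear quantile functions.}
By Hoeffding's inequality, except with negligible probability,
$$Q_j(-2L)\le X_j(-L)\le\xi_j\le X_j(L)\le Q_j(2L)$$
for all $j$. In that case $\Mt\le4kL^2$. So it suffices to bound the probability of rejecting when all samples are regular. If this regularity occurs at no outcome in $\mathcal E\cap\{|Z|\le2L\}$, the conditional rejection probability is negligible. Otherwise fix one such outcome.

Apply Lemma 1 at this outcome to $\Pi X/\widehat s$. It gives $q(V_i)-q(V_m)=\widehat s\{t_i-t_m+o(1)\}$ for $|t_i|,|t_m|\le3$. By monotonicity,
$$s:=q(1)=\widehat s\,\{1+o(1)\}>0 .$$
The order statistics with knots near $\pm3L^3$ are not central. Hence the last regularity condition gives $|q|\le2Ns$ on $[-W,W]$. Define
$$\gamma(v)=q(v)/s-v,\qquad g=\sup_{|v|\le W}\sqrt{w(v)}\,|\gamma(v)| .$$
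These are nonrandom, with $|\gamma|\le3N$ and $\gamma(0)=\gamma(1)=0$. For a general outcome put $\Gamma_i=\gamma(V_i)$ and $H=g+\|\Gamma\|_0$. We claim that on $\mathcal E$, for all $|z|\le2L$,
\begin{equation}\label{coer}
H=O(L^4\|\Pi_z\Gamma\|_z)+\Ot(\ep^2).
\end{equation}

Write $\ell=\ell_z(\Gamma)$. For $V_i\le v\le V_{i+1}$, monotonicity of $q$ gives
$$\Gamma_i-\Ot(\ep^2)\le\gamma(v)\le\Gamma_{i+1}+\Ot(\ep^2),$$
and $t_i=v+o(1)$. Lemma 1 applied to $\Pi_z\Gamma$ therefore gives a number $c_0$ such that
$$\sqrt{w(v)}\,|\gamma(v)-c_0-\ell v|\le O(L^3\|\Pi_z\Gamma\|_z)+\Ot(\ep^2)+o(|\ell|)$$
for $|v|\le L^3/4$. Beyond this range $\sqrt w\,|\gamma|$ is negligible. Taking $v=0$ and $v=1$ shows that $|c_0|+|\ell|=O(L^3\|\Pi_z\Gamma\|_z)+\Ot(\ep^2)$. Since $|v|\sqrt{w(v)}=O(L)$ and $\|t\|_z^2=O(L)$, \eqref{coer} follows.

At the fixed outcome, $\|\Pi_Z\Gamma\|_Z\le2\sqrt G+\Ot(\ep)$. So $g$ is small by \eqref{coer}. We next show that $H$ is small on all of $\mathcal E$. Bounding one factor of each squared increment by means of $g$, we have
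$$\|\Gamma\|_0^2=O\Bigl(Lg\sum_i\sqrt{w(t_i)}\,|\Gamma_{i+1}-\Gamma_i|\Bigr).$$
Monotonicity gives $|\Gamma_{i+1}-\Gamma_i|\le\Gamma_{i+1}-\Gamma_i+2(V_{i+1}-V_i)$. Summation by parts then shows that the last sum is $\Ot(1)$. Hence $\|\Gamma\|_0^2=\Ot(g)$, which is small.

From now on $H$ denotes $(\sum_jH_j^2)^{1/2}$. It depends on the $V$'s but not on $Z$. We write $\mathcal R$ for any term of order $\Ot(\ep^4+\ep^2H+\ep H^2+H^3)$. Because $H$ is small and $L^D\ep^2H\le H^2/L+L^{2D+1}\ep^4$,
\begin{equation}\label{rem}
|\mathcal R|\le o(H^2)+\Ot(\ep^4).
\end{equation}

\noindent{\it Step 2. The statistic and the critical value.}
Work on $\mathcal E\cap\{|Z|\le2L\}$. For $u=O(L)$,
\begin{equation}\label{Q}
Q_j(u)=\xi_j+s_j\{u+Z_j+\rho_j(u+Z_j)\},
\end{equation}
where $\rho=\rho^B+\rho^\Gamma$, $\rho^B_j=\kappa_j*B_j$ and $\rho^\Gamma_j=\kappa_j*\Gamma_j$. Thus $\Mt=M_\rho(Z)$, with $\mathcal S$ the kernel of $C\diag(s_j)$. Together with their derivatives, $\rho^B=\Ot(\ep)$ and $\rho^\Gamma=\Ot(H)$. Moreover $|\rho^\Gamma(x)|=O(H)$ for $|x|\le L$.

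In each sample, omitting the subscript $z=Z_j$ and negligible terms, we have
$$\widehat s/s=1+\ell(B)+\ell(\Gamma),\qquad G=(s/\widehat s)^2\|\Pi B+\Pi\Gamma\|^2 .$$
Summation by parts gives $\ell(\Gamma)=\Ot(H)$. It follows that
$$G=\{1-2\ell(B)\}\|\Pi B\|^2+2\langle\Pi B,\Pi\Gamma\rangle+\|\Pi\Gamma\|^2+\mathcal R .$$
The projection $\widehat P$ is a smooth function of the ratios $\widehat s_j/s_j$, uniformly in $\mathcal S$. So $\beta(\widehat P)=\beta(P)+\sum\beta_j\ell(B_j)+\mathcal R$ with nonrandom $\beta_j=\Ot(\ep^2)$. Hence the right side of \eqref{crit} equals
\begin{equation}\label{chat}
c+h(Z)+L^{10}\sum_j\|\Pi\Gamma_j\|^2+\frac{L^A}N+\mathcal R,
\end{equation}
where
\begin{multline*}
h=-c\beta(P)-c\sum_j\beta_j\ell(B_j)\\
+L^{10}\sum_j\bigl[\{1-2\ell(B_j)\}\|\Pi B_j\|^2-G_j^0+2\langle\Pi B_j,\Pi\Gamma_j\rangle\bigr].
\end{multline*}
Since the derivatives of $w$ are $O(w)$, the function $h$ and its derivatives in $Z$ are $\Ot(\ep^2+\ep H)$. By \eqref{coer} and \eqref{rem}, if $A$ is large enough and $N$ is large, then \eqref{chat} is at least $c+h(Z)+D_-$, where
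$$D_-=LH^2+\frac{L^A}{2N}.$$

\noindent{\it Step 3. Integration over $Z$.}
Condition on the $V$'s in $\mathcal E$ and use \eqref{Z}. Apply Lemma 3 to $h+D_-$, with $\eta=\Ot(\ep+H)$ and $\eta'=\Ot(\ep^2+H^2)$.

The remainder in \eqref{tube} is of type $\mathcal R$. The constant $D_-$ contributes $-\{p+o(1)\}D_-$. All other terms of $\mathcal T$ that contain $\Gamma$ are of type $\mathcal R$. The trace in $\mathcal Q$ is nonnegative, so $\mathcal Q(\rho^\Gamma)\le O(H^2)$. Therefore the conditional rejection probability is at most
\begin{equation}\label{bound}
\alpha-\{p+o(1)\}D_-+O(H^2)+S_0+S_1+\mathcal R .
\end{equation}
Here $S_0$ collects the explicit terms of \eqref{tube}, other than $\alpha$, that contain neither $\Gamma$ nor $D_-$. The term $S_1$ consists of the cross term between $\rho^B$ and $\rho^\Gamma$ in $(cp/r)\mathcal Q$, together with $-2pL^{10}\sum_j\Av\langle\Pi B_j,\Pi\Gamma_j\rangle$.

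\medskip
\noindent{\it Step 4. Integration over $V$.}
Both $S_0$ and $S_1$ are everywhere bounded by a power of $N$, so restricting to $\mathcal E$ changes their means negligibly. By Lemma 2(c) and the independence of the samples, $ES_1=\Ot(\ep^2\sum g_j)$ up to a negligible term. As $g_j\le H$, this is absorbed in $\mathcal R$.

Consider $S_0$. By Lemma 2(a), up to $\Ot(\ep^4)$,
$$E\rho^B_j(x_j)^2=\Delta_j\Bigl(\frac{W_j}2-I_j-\frac{x_j^2}{2W_j}\Bigr),\qquad E(\rho^B_j)'(x_j)^2=\Delta_j\Bigl(J_j-\frac1{2W_j}\Bigr).$$
Different samples are uncorrelated, so
$$E\mathcal Q(\rho^B)=\sum_jP_{jj}\Av\bigl\{E\rho^B_j(x_j)^2-(1-P_{jj})E(\rho^B_j)'(x_j)^2\bigr\}.$$
Up to a negligible error $\Av x_j^2=1-P_{jj}$, so the terms in $1/W_j$ cancel. With \eqref{Z} we obtain
$$\frac{cp}r\Bigl\{E\mathcal Q(\rho^B)-\sum_jP_{jj}v_j\Bigr\}=-cp\,\beta(P)+\Ot(\ep^4).$$
This cancels the contribution of the constant $-c\beta(P)$ in $h$. The terms $\|\Pi B_j\|^2-G_j^0$ have mean $\Ot(\ep^4)$ by Lemma 2(a). Each remaining term of $S_0$ is linear in $B$, cubic of a kind covered by Lemma 2(b), or $\Ot(\ep^4)$ on $\mathcal E$. A cubic term involving more than one sample has mean zero. Thus $ES_0=\Ot(\ep^4)$.

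In \eqref{bound}, the term $-pLH^2$ dominates $O(H^2)$ and the $o(H^2)$ of \eqref{rem}. So the rejection probability given $\nu_1,\dots,\nu_k$ is at most
$$\alpha-\frac{pL^A}{4N}+\Ot(N^{-1}).$$
The exponent in the last term does not depend on $A$. Choose $A$ larger than this exponent, and then choose $N_0$. The remaining margin absorbs the negligible probability of the excluded values of $\nu_j$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 2}

Under the assumptions, $q$ is absolutely continuous on $[-W,W]$, and its derivative is constant up to a factor $1+\Ot(N^{-\sigma/2})$. Hence $2\sqrt{n_j}f_j(\xi_j)s_j\to1$ and $|\gamma'|=\Ot(N^{-\sigma/2})$. On $\mathcal E$ we have $\|V\|_0=\Ot(1)$, so $H=\Ot(N^{-\sigma/2})$ and $G=\Ot(\ep^2+H^2)$. The last regularity condition holds except with negligible probability, by Hoeffding's inequality. So all samples are regular except with negligible probability.

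(i) By \eqref{chat}, $\widehat c\le c+h(Z)+D_+$ for a constant $D_+=\Ot(N^{-\sigma})$. Repeat Steps 3 and 4 with $D_+$ in place of $D_-$, now using $|\mathcal Q(\rho^\Gamma)|=\Ot(H^2)$. Since \eqref{tube} is an equality, the rejection probability is at least $\alpha-\Ot(N^{-\sigma})$.

(ii) Formulas \eqref{Q} and \eqref{chat} do not use $H_0$. The second gives $\widehat c=c+o_P(1)$. The first, together with $\widehat\xi_j=\xi_j+s_j\{Z_j+o_P(1)\}$, gives $Q_j(u)=\widehat\xi_j+s_j\{u+o_P(1)\}$ uniformly for $|u|\le L$. The $Q_j$ are continuous and the Wald statistic is bounded in probability, so substitution in \eqref{stat} gives the assertion. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 3}

Put $\theta_1=n\theta/N$ and $\theta_2=m\theta/N$. Consider the null family in which sample $j$ has density $f_j^0(x-\mu)$, $\mu\in\mathbb R$, where
$$f_j^0(x)\propto\exp\{-\max(|x|,\theta_j)\}.$$
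Both medians equal $\mu$, and the two populations are identical if $m=n$. So every test $\psi$ in the theorem has level $\alpha$ on this family. Let $E_0$ denote expectation at $\mu=0$. The densities $f_j^0$ satisfy the assumptions of Theorem 2 with $\sigma=1$, uniformly in $N$. Hence
\begin{equation}\label{size}
E_0\widetilde\psi=\alpha+\Ot(\ep^4).
\end{equation}

Let $[x]_a$ denote $x$ clipped to $[-a,a]$. The alternatives $(\xi_1,\xi_2)=(\mu\mp\theta_1,\mu\pm\theta_2)$ have likelihood ratios $K_0e^{\pm\mathcal A(\mu)}$ with respect to the null at $\mu$, where
$$\mathcal A(\mu)=\sum_i[X_{2i}-\mu]_{\theta_2}-\sum_i[X_{1i}-\mu]_{\theta_1},\qquad K_0=\prod_j\{(1+\theta_j)e^{-\theta_j}\}^{n_j}\to e^{-\delta^2/2}.$$
By the Hunt--Stein theorem for translations (\cite{LR}, Section 8.5), we can replace $\psi$ by a translation invariant test whose size on the null family is no larger and whose minimum power is no smaller. The average power of an invariant test over the two signs is $E_0\psi\Lambda$, where
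$$\Lambda=K_0\int\cosh\mathcal A(\mu)\,\pi(d\mu)$$
and $\pi$ is the null likelihood in $\mu$, normalized to be a probability. The test $\widetilde\psi$ is invariant under translations and, after averaging over $\tau$, under reflection. So $LP_\delta[\widetilde\psi]=E_0\widetilde\psi\Lambda$.

Put $\Lambda_0=K_0\cosh(\delta\sqrt c)$ and $\psi^*=1(\Lambda>\Lambda_0)$. For every test,
\begin{equation}\label{NP}
E_0\psi\Lambda=\Lambda_0E_0\psi+E_0(\Lambda-\Lambda_0)_+-E_0\bigl[|\Lambda-\Lambda_0|\,|\psi-\psi^*|\bigr].
\end{equation}
In view of \eqref{size}, it suffices to show that the last term is $\Ot(\ep^4)$ for $\psi=\widetilde\psi$. The variable $\Lambda$ is a conditional expectation of $K_0\cosh\mathcal A(0)$, so $E_0\Lambda^2=O(1)$ by Hoeffding's lemma. Events of negligible probability may therefore be ignored, and we work on $\mathcal E\cap\{|Z|\le2L\}$.

Here $H=\Ot(\ep^2)$ and $\sqrt{n_j}s_j=1+\Ot(\ep)$. With $t=u+Z_j$ and $|t|\le L^2$, we can thus write $\sqrt{n_j}X_j(u)=t+B_j^*(t)$, where
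$$B_j^*(t)=B_j(t)+(\sqrt{n_j}s_j-1)t+\Ot(\ep^2)=\Ot(\ep).$$
Put $\rho_j^*=\kappa_j*B_j^*$, $e=(e_1,e_2)^T$, $e_\perp=(e_2,-e_1)^T$ and $x_0=e^TZ$. Formula \eqref{dist}, with $\mathcal S$ spanned by $e$, gives
\begin{equation}\label{S}
\Mt=S^2+\Ot(\ep^2),\qquad S=e_\perp^T\{Z+\rho^*(x_0e)\}.
\end{equation}

Let $\widehat F_j$ be the empirical distribution function, and define $R_j$ and $b_j$ by
$$R_j(v)=2\sqrt{n_j}\{\widehat F_j(v/\sqrt{n_j})-\tfrac12\}=v-Z_j+b_j(v).$$
Up to $O(\ep^2)$, the function $v+b_j(v)$ is the inverse of $\varphi(t)=t+B_j^*(t)$. In particular $b_j=\Ot(\ep)$. If $\mathcal K'$ is a translate of $\kappa_j$, Fubini's theorem gives
$$\int\mathcal K'(v)\{\varphi^{-1}(v)-v\}\,dv=-\int\{\mathcal K(\varphi(t))-\mathcal K(t)\}\,dt .$$
A Taylor expansion of the right side shows that
\begin{equation}\label{inv}
\kappa_j*b_j=-\rho_j^*+\Ot(\ep^2).
\end{equation}

Set $\mu=x/\sqrt N$ and $d_j=\sqrt{n_j}\theta_j$, so that $d_1=\delta e_2$ and $d_2=\delta e_1$. Since
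$$\sum_i[X_{ji}-\mu]_{\theta_j}=-\frac12\int_{-d_j}^{d_j}R_j(e_jx+v)\,dv,$$
we have
$$\mathcal A(\mu)=-\delta\,e_\perp^T\{Z-\bar b(xe)\},$$
where $\bar b_j$ is the moving average of $b_j$ with half-width $d_j$. For $|x-x_0|\le L$, the $x$-derivative of the null log likelihood is, almost everywhere,
$$-\frac12\sum_je_j\{R_j(e_jx+d_j)+R_j(e_jx-d_j)\}=-(x-x_0)+\Ot(\ep).$$
Because $e_1d_1=e_2d_2$, the two alternative log likelihoods also have derivative $-(x-x_0)+\Ot(\ep)$. All three are concave, so the range $|x-x_0|>L$ carries a negligible fraction of each integral. On the remaining range, $\pi$ has density $\phi(x-x_0)\{1+\Ot(\ep)\}$ in $x$.

By \eqref{inv} and the choice of the kernels, the $N(x_0,1)$ average of $\mathcal A$ over this range is $-\delta S+\Ot(\ep^2)$. Also $\mathcal A$ varies there by only $\Ot(\ep)$. Expanding $\cosh$ about the average and using \eqref{S}, we get
\begin{equation}\label{Lam}
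\Lambda=K_0\cosh(\delta S)\{1+\Ot(\ep^2)\}=K_0\cosh\bigl(\delta\Mt^{1/2}\bigr)\{1+\Ot(\ep^2)\}.
\end{equation}
By \eqref{chat}, $\widehat c=c+\Ot(\ep^2)$. So $\widetilde\psi\ne\psi^*$ forces both $\Mt-c=\Ot(\ep^2)$ and $\Lambda-\Lambda_0=\Ot(\ep^2)$. By Lemma 3 with constant $h$, the first of these events has probability $\Ot(\ep^2)$. Hence the last term of \eqref{NP} is $\Ot(\ep^4)$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem 4}

We keep the preceding notation, now with $e_1=e_2=1/\sqrt2$. The test $\psi_M$ is invariant under translations and reflection, and $E_0\psi_M=\alpha$. By \eqref{size}, \eqref{NP} and the last proof,
$$LP_\delta[\widetilde\psi]-LP_\delta[\psi_M]=E_0\bigl[|\Lambda-\Lambda_0|\,|\psi_M-\psi^*|\bigr]+\Ot(\ep^4).$$

At the pooled median $\widehat x/\sqrt N$ we have $R_1+R_2=0$, so $\widehat x=x_0+\Ot(\ep)$. On $\mathcal E$, the increments of $B_j^*$ over distances $\Ot(\ep)$ are $\Ot(\ep^{3/2})$. The standardized median statistic is therefore
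$$\sqrt{8/n}\,(M-n/2)=e_\perp^TR(\widehat xe)=-(S+\zeta)+\Ot(\ep^{3/2}),$$
where $\zeta=e_\perp^T(B-\rho^B)(x_0e)=\Ot(\ep)$. Here we used that the kernels reproduce linear functions. The normal approximation to this hypergeometric law has error $O(N^{-1/2})$ \cite{LC}, so the critical value of the statistic is $\sqrt c+O(\ep^2)$.

Use \eqref{Z} and condition on $x_0$ and the $V$'s. Then $\zeta$ is fixed, and $S$ is normal with mean $o(1)$ and variance $1+o(1)$. Apart from sets of length $\Ot(\ep^{3/2})$, the tests $\psi_M$ and $\psi^*$ disagree when $S$ lies in one of two intervals of length $|\zeta|$. One interval has an endpoint at $\sqrt c$ and the other at $-\sqrt c$. On them, by \eqref{Lam},
$$|\Lambda-\Lambda_0|=\{\delta e^{-\delta^2/2}\sinh(\delta\sqrt c)+o(1)\}\,\bigl||S|-\sqrt c\bigr|+\Ot(\ep^2).$$
Integrating, we find that the difference in power is
$$\{\delta\phi(\sqrt c)e^{-\delta^2/2}\sinh(\delta\sqrt c)+o(1)\}E\zeta^2+o(\ep^2).$$

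Up to a negligible error, both kernels are the density of $T/\sqrt2$. Also $\Delta_j=2\sqrt{2/N}$. Lemma 2(a) therefore gives
$$E\zeta^2=\frac{\Delta_1}{\sqrt2}\Bigl(E|T|-\frac12E|T-T'|\Bigr)+\Ot(\ep^4)=\frac{d_\delta}{\sqrt N}+\Ot(\ep^4).$$
Finally, $2\phi(\sqrt c)e^{-\delta^2/2}\sinh(\delta\sqrt c)=\phi(\sqrt c-\delta)-\phi(\sqrt c+\delta)$. We have $d_\delta>0$ because $|T-T'|\le|T|+|T'|$, with strict inequality when $T$ and $T'$ have the same sign. \hfill$\square$

\end{document}
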